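# ASYMPTOTIC EQUIVALENCE FOR REGRESSION WITH A STRONGLY MIXING DESIGN: SHARP SMOOTHNESS THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare nonparametric regression on $[0,1]^d$ with a Gaussian shift experiment in Le Cam's sense. The design is stationary, its density is bounded above and below, and its strong mixing coefficients are $O(m^{-a})$ for some $a>0$. The errors are independent of the design and have a known law. They are either i.i.d. with a smooth density and finite variance, or stationary Gaussian with short memory. Over a Besov ball $B^s_{p,r}$ with $s>d/p$, we prove that equivalence holds for all such designs if and only if $s/d>\max(1/2,\,1/p+1/(2a))$. For i.i.d. Gaussian errors we determine the worst-case Le Cam distance up to logarithmic factors. For i.i.d. errors and bounded bivariate design densities, uniform equivalence holds if and only if $s/d>\max(1/2,\,1/(2a))$.

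2020 *Mathematics Subject Classification*: 62B15, 62G08, 62G20.

## 1. Introduction

Suppose that we observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where

$$Y_i=f(X_i)+\xi_i, \tag{1}$$

$f:[0,1]^d\to\mathbb R$ is unknown, $(X_i)_{i\in\mathbb Z}$ is stationary and strongly mixing, and $(\xi_i)_{i\in\mathbb Z}$ is independent of $(X_i)_{i\in\mathbb Z}$. For $d=1$ and mixing coefficients of order $\exp(-cm^\theta)$, Chesneau [8] obtained an adaptive wavelet estimator whose rate over Besov balls is the usual one with $n$ replaced by $n^{\theta/(\theta+1)}$. He assumed nothing about bivariate densities, and suggested that a Castellana-Leadbetter-type condition on them might improve the result. Behind this lie two questions: when does the dependence destroy information, and what does such a condition restore?

We answer them for all bounded losses at once, by means of the Le Cam distance [18]. For experiments $\mathcal E=(P_f)$ and $\mathcal G=(P'_f)$, it is

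$$\Delta(\mathcal E,\mathcal G)=\max\Big\{\inf_{\mathsf T}\sup_f\|\mathsf TP_f-P'_f\|_{TV},\ \inf_{\mathsf T}\sup_f\|\mathsf TP'_f-P_f\|_{TV}\Big\},$$

where $\mathsf T$ runs over Markov kernels. Two sequences of experiments are asymptotically equivalent if their distance tends to zero.

For rates of estimation under mixing, see e.g. [1], [2] and [3]. Equivalence of Gaussian regression and white noise goes back to [6], and it fails at smoothness $1/2$ by [7]. I.i.d. designs are treated in [5] and [22], non-Gaussian errors on a regular grid in [16], and dependent Gaussian errors on a regular grid in [12] and [23]. Nonparametric autoregression is treated in [15]. For density estimation, matching bounds on the distance are given in [21]. We know of no earlier equivalence threshold for designs restricted only by their marginal law and a mixing rate.

Assume that the mixing coefficients are $O(m^{-a})$ and that $f$ lies in a Besov ball $B^s_{p,r}(H)$ with $s>d/p$. Under the conditions of Section 2, we show that (1) is equivalent to a Gaussian shift for every such design exactly when

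$$\frac sd>\max\Big(\frac12,\ \frac1p+\frac1{2a}\Big).$$

Non-summable mixing coefficients are allowed. For i.i.d. errors the limit is the same white noise model as for $n$ independent design points. For such errors, bounding the bivariate densities turns the sum $1/p+1/(2a)$ into a maximum, and this is again sharp for uniform equivalence. Our errors are less general than those of [8]: their law is known and smooth, and they may be dependent only if they are Gaussian. Student errors with finite variance are covered.

The proof reveals the responses gradually through Brownian noise, and replaces the random information matrix at each instant by a deterministic one. A matrix identity controls this replacement even when the design has holes and the random matrix is singular. We borrow localization by a pilot estimator from [20], the use of a triangular factor from [22], and martingale embedding from [14] and [15].

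Section 2 states the assumptions and Section 3 recalls the facts needed about wavelets. Section 4 constructs the map between the experiments. The results are in Section 5 and the proofs in Section 6.

## 2. Assumptions on the model

Fix $a,\gamma>0$, $0<c_*\le1\le C_*$ and $C_1>1$.

- The class $\mathcal D$ consists of the strictly stationary designs whose marginal density satisfies $c_*\le g\le C_*$ and for which
$$\alpha_m=\sup_{A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge m)}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\gamma m^{-a},\qquad m\ge1. \tag{2}$$

- The subclass $\mathcal D_{CL}$ consists of the designs for which every pair $(X_0,X_m)$, $m\ge1$, has a density bounded by $C_1$.

- The errors satisfy one of the following two conditions.

**(E1)** They are i.i.d. and centred, with finite variance and density $\rho=e^V$, where $V\in C^3(\mathbb R)$ and $V''$, $V'''$ are bounded. We put $I=\mathbb EV'(\xi_0)^2$ and
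$$\mathcal I(f,h)=I\int fhg.$$

**(E2)** They are stationary, centred and Gaussian, with $\sum_k|k|^{1/2}|\mathbb E\xi_0\xi_k|<\infty$, and $\sum_k\mathbb E(\xi_0\xi_k)e^{ikx}$ is positive for all $x$. The reciprocal of this function has Fourier coefficients $\kappa_k$ with $\sum_k|k|^{1/2}|\kappa_k|<\infty$, by the weighted Wiener lemma. We put
$$\mathcal I(f,h)=\sum_{k\in\mathbb Z}\kappa_k\,\mathbb E\big(f(X_0)h(X_k)\big).$$

Condition (E1) covers the normal and logistic laws and the Student laws with more than two degrees of freedom. Condition (E2) covers invertible Gaussian ARMA processes. In both cases

$$c\|f\|_2^2\le\mathcal I(f,f)\le C\|f\|_2^2. \tag{3}$$

Under (E2), this follows by integrating $\sum\kappa_ke^{ikx}$ against the spectral measure of the uncentred sequence $f(X_i)$. Also, given the design, the Kullback-Leibler divergence between the laws of the responses under $f$ and under $f+h$ is at most

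$$C\sum_{i\le n}h(X_i)^2. \tag{4}$$

Let $\mathcal E_n$ be the experiment (1), with $f$ as its only parameter. Let $\mathcal G_n$ be the observation of a Gaussian process indexed by $h\in\mathbb L^2$, with mean $n\mathcal I(f,h)$ and covariance $n\mathcal I(h,h')$. Under (E1) this is the white noise model

$$dZ(x)=f(x)\,dx+(nIg(x))^{-1/2}\,dW(x).$$

## 3. Wavelet bases and Besov balls

We use a tensor product basis $(\psi_\lambda)$ of boundary-corrected Daubechies wavelets [9]. Its levels are $\Lambda_0,\Lambda_1,\dots$, where $\Lambda_0$ includes the coarsest scaling functions. Put $K_j=2^{jd}$, so that $|\Lambda_j|\asymp K_j$.

The span of the levels up to $j$ has an orthonormal basis of scaling functions $\phi_\mu$, $\mu\in\mathcal M_j$. The functions $\psi_\lambda$, $\lambda\in\Lambda_j$, and $\phi_\mu$, $\mu\in\mathcal M_j$, are bounded by $C\sqrt{K_j}$. Their supports have volume at most $C/K_j$, and each meets a bounded number of the others.

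Let $p,r\in[1,\infty]$ and $H>0$. Throughout the paper,

$$\nu=s/d,\qquad \sigma=\nu-1/p>0.$$

The ball $B^s_{p,r}(H)$ consists of the functions $f=\sum\theta_\lambda\psi_\lambda$ such that

$$\Big\|\big(K_j^{\sigma+1/2}\|\theta_j\|_p\big)_{j\ge0}\Big\|_r\le H,\qquad\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}. \tag{5}$$

For sufficiently regular wavelets this norm is equivalent to the usual Besov norm. We write $\Delta_n=\Delta(\mathcal E_n,\mathcal G_n)$ for this parameter set.

For $K=2^{ld}$, each of the $K$ dyadic cubes of volume $1/K$ contains the support of a wavelet of level $l+O(1)$. We choose these wavelets $\varphi_1,\dots,\varphi_K$ to be translates of one another, with integral zero. By (5), the ball contains

$$x\varphi_k\ \text{ if } |x|\le cK^{-\sigma-1/2},\qquad\sum_kx_k\varphi_k\ \text{ if }\max_k|x_k|\le cK^{-\nu-1/2}. \tag{6}$$

## 4. Construction of the equivalence

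We keep the levels $j\le n$, and identify a function with its coefficient vector $\theta\in\mathbb R^D$ and a bilinear form with its matrix.

Under (E1), put $Y'=Y$ and $\Psi=(\psi_\lambda(X_i))_{i,\lambda}$. Under (E2), multiply both by $\Sigma^{-1/2}$, where $\Sigma$ is the covariance matrix of $(\xi_1,\dots,\xi_n)$, and take $\rho$ to be the standard normal density and $I=1$. In either case $Y'=\Psi\theta+\epsilon$, where the $\epsilon_i$ are i.i.d. with density $\rho$.

Set
$$\ell=\ln n,\qquad t_m=2^mn^{-3},\qquad b_t=\frac1{1+t},\qquad\eta_t=\min(1,\sqrt t),$$
and let $T$ be the first $t_m\ge n^4$.

- **Embedding.** With an independent Brownian motion $W$, put $U_t=tY'+W_t$ for $t_0\le t\le T$. Let $\rho_t=e^{V_t}$ be the density of $z_{i,t}=\epsilon_i+W_{i,t}/t$, and set
$$\Gamma_t=-V_t''/t,\qquad J(t)=\mathbb E\,\Gamma_t(z_{1,t})^2.$$
Given the design, the innovation theorem shows that $U$ is a diffusion with unit diffusion matrix and drift $\mathbb E(Y'\mid U_t)=\beta_t(U_t,\theta)$, where
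$$\beta_t(y,\theta)_i=\frac{y_i}t+\frac1tV_t'\Big(\frac{y_i}t-(\Psi\theta)_i\Big).$$
We append to $U$ another $2D$ independent Brownian coordinates with zero drift.

- **Linearization.** At a pilot estimate $\widehat\theta_t$, the Jacobian of the first $n$ drift coordinates is
$$M_t=\operatorname{diag}\Big(\Gamma_t\big(U_{i,t}/t-(\Psi\widehat\theta_t)_i\big)\Big)\Psi.$$
Put $Q_t=nJ(t)\mathcal I/I$ and write $M_t^\top M_t=Q_t+\Xi_t-R_t$. Under (E1) we take $R_t=0$.

  Under (E2), $\Gamma_t=b_t$. Split the operator $\mathsf K=(\kappa_{i-i'})_{i,i'\in\mathbb Z}$ into blocks according to $\{1,\dots,n\}$ and its complement. Then $\Sigma^{-1}=\mathsf K_{11}-\mathsf K_{12}\mathsf K_{22}^{-1}\mathsf K_{21}$. So we may take $\Xi_t=b_t^2\Xi$ and $R_t=b_t^2R$, where
$$\Xi(h,h')=\sum_{i,i'\le n}\kappa_{i'-i}h(X_i)h'(X_{i'})-n\mathcal I(h,h'),\qquad R(h,h)=\big|\mathsf K_{22}^{-1/2}\mathsf K_{21}(h(X_i))_{i\le n}\big|^2. \tag{7}$$

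- **Correction of the information.** Obtain $S_t$ from $\Xi_t$ by keeping the entries whose row level is below their column level, halving those with equal levels, and setting the others to zero. Then $\Xi_t=S_t+S_t^\top$. Let $A_t$ be the matrix that Proposition 1 below associates with $(M_t,Q_t,S_t,R_t)$. It satisfies $A_t^\top A_t=Q_t$.

- **Output and pilot.** Define
$$G_t=\int_{t_0}^tA_v^\top\big(dU_v-\beta_v(U_v,\widehat\theta_v)\,dv+A_v\widehat\theta_v\,dv\big). \tag{8}$$
On $[t_0,t_1)$ take $\widehat\theta_t=0$. On $[t_m,t_{m+1})$, $m\ge1$, start from $(\int_{t_0}^{t_m}Q_v\,dv)^{-1}G_{t_m}$. Soft threshold its coordinates at $\ell/(\sqrt n\,\eta_{t_m})$, set those with $K_j>n$ to zero, and clip them to $[-n,n]$. The definition is recursive over the intervals.

The output is $G_T$. Under (E1), its computation uses $g$ and $\rho$, but not $s,p,r,H$ or the dependence structure of the design.

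## 5. Results

### 5.1. Auxiliary results

We write $|\cdot|$ for Euclidean and Hilbert norms. The first result needs no lower bound on $M^\top M$.

**Proposition 1.** *Let $M$ be an $n\times D$ matrix with $M^\top M=Q+S+S^\top-R$, where $Q$ is positive definite and $R$ is positive semidefinite. There is an $(n+2D)\times D$ matrix $A$, a Borel function of these matrices, such that $A^\top A=Q$ and*

$$|Ah-(Mh,0)|\le2|Q^{-1/2}Sh|+|R^{1/2}h|,\qquad h\in\mathbb R^D.$$

The second result concerns the embedding.

**Proposition 2.** *Let $\rho$ satisfy (E1). Then $V_t'$ has linear growth, uniformly over $t\in[t_0,T]$ for each $n$, and*

$$J(t)\ge cb_t^2,\qquad\mathbb E\,\Gamma_t(z_{i,t})^4\le Cb_t^4,\qquad\Big|\int_{t_0}^TJ(t)\,dt-I\Big|\le Cn^{-3}.$$

*For every fixed $C_0$ there is an event $\Omega_i$, determined by $(\epsilon_i,W_i)$, with $\mathbb P(\Omega_i^c)\le Ce^{-c\ell^2}$, on which*

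$$|\Gamma_t(z_{i,t}+y)|\le C\ell^3b_t,\qquad|\Gamma_t'(z_{i,t}+y)|\le C\ell^3b_t\eta_t\qquad(t_0\le t\le T,\ |y|\le C_0).$$

The third is a first moment bound of Marcinkiewicz-Zygmund type; compare [10].

**Proposition 3.** *Let $(Z_i)$ be a stationary centred sequence in a separable Hilbert space. Suppose that, for some integer $k\ge0$, its mixing coefficients are at most $\gamma(m-k)^{-a}$ for $m>k$. Put $q=2a/(a-1)$ if $a>1$ and $q=\infty$ otherwise. Then, for $n'\le n$,*

$$\mathbb E\Big|\sum_{i\le n'}Z_i\Big|\le C\sqrt{(k+1)\ell}\;n^{1/\min(2,a+1)}\|Z_0\|_q. \tag{9}$$

*If $k=0$ and $m=\lceil n^{1/(a+1)}\rceil$, then also*

$$\mathbb E\Big|\sum_{i\le n}Z_i\Big|\le C\sqrt{n/m}\,\max_{m'\le m}\Big\|\sum_{i\le m'}Z_i\Big\|_2. \tag{10}$$

### 5.2. Main results

Recall that $s>d/p$. Consider the condition

$$\nu>\frac12\qquad\text{and}\qquad\sigma>\frac1{2a}, \tag{11}$$

and set

$$\varepsilon_n=n^{-\frac{2\nu-1}{2(2\nu+1)}}+n^{-\frac{2a\sigma-1}{(2\sigma+1)\max(a+1,\,2a)}}.$$

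**Theorem 1.** *Let the errors satisfy (E1) or (E2).*

*(i) If (11) holds, then $\sup_{\mathcal D}\Delta_n\le C(\ln n)^C\varepsilon_n$ for large $n$.*

*(ii) If (11) fails, there is a fixed design in $\mathcal D$, with $g\equiv1$, for which $\liminf_n\Delta_n>0$.*

**Theorem 2.** *If the errors are i.i.d. standard normal and (11) holds, then $\sup_{\mathcal D}\Delta_n\ge c\,\varepsilon_n/\sqrt{\ln n}$ for large $n$.*

**Theorem 3.** *Let the errors satisfy (E1). Then $\sup_{\mathcal D_{CL}}\Delta_n\to0$ if and only if $\nu>\max(1/2,\,1/(2a))$.*

For Hölder balls ($p=\infty$), dependence raises the threshold exactly when $a<1$, and bounded bivariate densities do not lower it. For Sobolev balls ($p=2$), every polynomial rate raises it, to $d/2+d/(2a)$. Bounded bivariate densities then remove this loss when $a\ge1$.

Exponential mixing, as in [8], implies (2) for every $a$ with a suitable $\gamma$. Hence, under (E1), with $g$ bounded above and below and $s>\max(d/2,d/p)$, such a design is equivalent to $n$ independent design points. Estimators, tests and confidence sets then transfer from white noise with the same asymptotic risk for every bounded loss, and no reduced sample size appears.

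The designs used in the lower bounds of Theorems 2 and 3 may depend on $n$. We have not determined the correct logarithmic factor in Theorem 1, and dependent non-Gaussian errors remain open.

## 6. Proofs

Constants $c,C>0$ may depend on the fixed parameters, the wavelets and the error law. They do not depend on $n$, $f$ or the design. We write $x\preceq y$ for $x\le C\ell^Cy$, and we take $n$ large.

### 6.1. Proof of Proposition 1

Put $E=Q^{-1/2}S$. Then

$$(Q^{1/2}+E)^\top(Q^{1/2}+E)=M^\top M+R+E^\top E.$$

Thus the stacked matrices $(Q^{1/2}+E;\,0)$ and $(M;\,R^{1/2};\,E)$, both of size $(n+2D)\times D$, have the same Gram matrix. An orthogonal matrix $O$ maps the first to the second, and Gram-Schmidt orthogonalization gives a Borel choice of $O$. Let $A=O(Q^{1/2};\,0)$. Then $A^\top A=Q$ and

$$A-(M;\,0;\,0)=(0;\,R^{1/2};\,E)-O(E;\,0),$$

which gives the bound. ∎

### 6.2. Proof of Proposition 2

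Drop the index $i$, put $\zeta=W_t/\sqrt t$, and let $\mathbb E_z$ denote expectation given $z_t=z$. The density $\rho_t$ is the convolution of $\rho$ with a Gaussian density. Differentiating the Gaussian factor gives

$$V_t'(z)=-\sqrt t\,\mathbb E_z\zeta,\qquad\Gamma_t(z)=1-\operatorname{Var}_z\zeta,\qquad|\Gamma_t'(z)|=\sqrt t\,|\mathbb E_z(\zeta-\mathbb E_z\zeta)^3|. \tag{12}$$

Bayes' formula gives

$$\mathbb E_ze^{\zeta^2/2}=\sqrt{t/2\pi}\,/\rho_t(z). \tag{13}$$

Since $\rho_t(z)\ge c\sqrt t\,e^{-t(|z|+1)^2/2}$, Jensen's inequality yields the linear growth of $V'_t$.

Differentiating the factor $\rho$ instead gives, with all derivatives of $V$ evaluated at $\epsilon$,

$$V_t'=\mathbb E_zV',\qquad V_t''=\mathbb E_zV''+\operatorname{Var}_zV',$$
$$V_t'''=\mathbb E_zV'''+3\operatorname{Cov}_z(V',V'')+\mathbb E_z(V'-\mathbb E_zV')^3.$$

For $t\ge t_*=1+\|V''\|_\infty$, the conditional law of $\epsilon$ is $1$-strongly log-concave. The Lipschitz function $V'$ then has bounded central moments. Hence $|\Gamma_t|+|\Gamma_t'|\le C/t$ everywhere for $t\ge t_*$. Together with (12) for $t\le t_*$, this proves the fourth moment bound.

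Let $\Omega$ be the event that $\int_{\epsilon-1}^{\epsilon+1}\rho\ge e^{-\ell^2}$ and $|W_t|\le\ell\sqrt t$ on $[t_0,t_*]$. Covering $[-e^{\ell^2/2},e^{\ell^2/2}]$ by unit intervals and using Chebyshev's inequality outside, we see that the first requirement fails with probability at most $Ce^{-\ell^2/2}$. The second fails with probability at most $C\ell e^{-\ell^2/4}$, by the maximal inequality on dyadic intervals. On $\Omega$, for $t_0\le t\le t_*$ and $|y|\le C_0$, the right side of (13) at $z=z_t+y$ is at most $e^{C\ell^2}$. Thus $\mathbb E_z|\zeta|^3\le C\ell^3$, and (12) gives the pointwise bounds.

Comparison with the best linear predictor of $\epsilon$ from $z_t$ gives $\mathbb E\Gamma_t(z_t)\ge1/(1+t\,\mathbb E\epsilon^2)$. Hence $J(t)\ge cb_t^2$.

Finally, $V_t'(z_t)=\mathbb E(V'(\epsilon)\mid z_v,\,v\le t)$ is a square integrable martingale. By Itô's formula its bracket has derivative $\Gamma_t(z_t)^2$, so

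$$\int_{t_0}^TJ=\mathbb EV_T'(z_T)^2-\mathbb EV_{t_0}'(z_{t_0})^2.$$

The second term is at most $t_0$ by (12). The first differs from $I$ by at most $\mathbb E(V'(\epsilon)-V'(z_T))^2\le C/T$. ∎

### 6.3. Proof of Proposition 3

We use the following inequality from [11] and [19]. If $Z,Z'$ are Hilbert-valued and generate $\sigma$-fields with mixing coefficient $\alpha$, then, for $1/q_1+1/q_2<1$,

$$|\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle|\le C\alpha^{1-1/q_1-1/q_2}\|Z\|_{q_1}\|Z'\|_{q_2}, \tag{14}$$

with an absolute constant $C$. If $a\ge1$, then $1-2/q=1/a$. The second moment of the sum is therefore at most $Cn(k+\ell)\|Z_0\|_q^2$, and (9) follows.

Let $a<1$ and $\|Z_0\|_\infty=1$. Let $(\mathcal F_i)$ be the natural filtration, and put $x_m=\mathbb E|\mathbb E(Z_m\mid\mathcal F_0)|$, a nonincreasing sequence. Apply (14) to $Z_m$ and the unit vector in the direction of $\mathbb E(Z_m\mid\mathcal F_0)$. This gives $x_m\le C(m-k)^{-a}$ for $m>k$.

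The vectors $Z_i-\mathbb E(Z_i\mid\mathcal F_{i-m})$ are orthogonal at lags at least $m$. At a lag $v<m$, conditioning on the past of the earlier vector bounds their covariance by $4x_v$. Therefore

$$\mathbb E\Big|\sum_{i\le n'}Z_i\Big|\le nx_m+C\Big(n\sum_{v<m}x_v\Big)^{1/2}.$$

Taking $m=k+\lceil n^{1/(a+1)}\rceil$ proves (9).

For (10), cut the sum into blocks $B_v$ of length $m$, the last possibly shorter. Subtract from $B_v$ its conditional expectation given the blocks up to $v-2$. The differences are orthogonal at lags at least two. By (14), the subtracted term has expected norm at most $Cm^{-a/2}\|B_v\|_2$. Since $m^{-a}\le m/n$, (10) follows. ∎

### 6.4. Proof of Theorem 1(i)

*Reductions.* Each of the following changes costs $O(1/n)$ in Le Cam distance.

- Drop the levels $j>n$ in both experiments. They have sup-norm at most $C2^{-nd\sigma}$, so (3) and (4) apply.
- Replace $Y'$ by $U_T/T$, at a cost $Cn\|\rho'\|_1/\sqrt T$. The path $U$ is equivalent to $U_T$, since it can be filled in by a Brownian bridge.
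- Give $U_{t_0}$ the law that it has when $\theta=0$, at a cost $C\sqrt{nt_0}$.

Let $P_\theta$ be the resulting law of $(X,U)$. The last change alters bounded expectations by $O(1/n)$, so we may ignore it when computing them.

*An exactly Gaussian experiment.* Let $\widetilde P_\theta$ have the same initial law as $P_\theta$, and drift

$$\beta_t(U_t,\widehat\theta_t)+A_t(\theta-\widehat\theta_t).$$

Both drifts are adapted and have linear growth, so both laws are given by Girsanov's formula [17, Corollary 3.5.16]. By (8),

$$\frac{d\widetilde P_\theta}{d\widetilde P_0}=\exp\Big(\theta^\top G_T-\frac12\theta^\top\Big(\int_{t_0}^TQ_t\,dt\Big)\theta\Big).$$

Hence $G_T$ is sufficient. Under $\widetilde P_\theta$, the process $G_t-\int_{t_0}^tQ_v\theta\,dv$ is a continuous martingale with deterministic bracket $\int_{t_0}^tQ_v\,dv$. It is therefore Gaussian and independent of $X$. Proposition 2 gives $\int_{t_0}^TQ_t\,dt=(1+O(n^{-3}))n\mathcal I$. Consequently

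$$\Delta_n\le\sup_\theta\|P_\theta-\widetilde P_\theta\|_{TV}+C/n.$$

*The pilot error.* Put $h_t=\theta-\widehat\theta_t$ and $w_\lambda=\min(1,\sqrt n|\theta_\lambda|)$. Let $\tau$ be the first $t_m$ at which a coordinate with $K_j\le n$ of the unthresholded estimate has an error exceeding the threshold. Put $\tau=T$ if there is none.

Under $\widetilde P_\theta$ these errors are centred Gaussian with variance at most $C/(n\eta_{t_m}^2)$. So $\widetilde P_\theta(\tau<T)\le1/n$. For $t<\tau$, soft thresholding gives

$$|h_{t,\lambda}|\le\min\Big(|\theta_\lambda|,\ \frac{C\ell\,w_\lambda}{\sqrt n\,\eta_t}\Big). \tag{15}$$

When $t<t_1$ or $K_j>n$, this follows from (5) instead. In particular $\|h_t\|_\infty\le C_0$ for a constant $C_0$.

*Total variation.* Let $\delta_t$ be the difference of the two drifts, and put $\mathcal N=(\int_{t_0}^\tau|\delta_t|^2dt)^{1/2}$. We claim that

$$\|P_\theta-\widetilde P_\theta\|_{TV}\le C\,\mathbb E\min(1,\mathcal N)+C/n, \tag{16}$$

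where the expectation may be taken under either law.

Indeed, let $L_t$ be the density process of the other law. Stop at the first time $\tau'$ at which $t=\tau$, or $\int_{t_0}^t|\delta_v|^2dv=1$, or $|L_t-1|=1/2$. The Burkholder-Davis-Gundy inequality gives $\mathbb E|L_{\tau'}-1|\le C\mathbb E\min(1,\mathcal N)$. This bounds the distance between the stopped laws. By Markov's inequality, the same bound holds for the probability of $\{\tau'<\tau\}$. Adding $\widetilde P_\theta(\tau<T)$ proves (16).

Write $h_j$ for the level $j$ part of $h$. By Proposition 1, the triangular form of $S_t$, and $Q_t\ge cnb_t^2$ times the identity,

$$|A_th-(M_th,0)|\le\frac C{\sqrt n\,b_t}\sum_j\Big(\sum_{\mu\in\mathcal M_j}\Xi_t(h_j,\phi_\mu)^2\Big)^{1/2}+R_t(h,h)^{1/2}. \tag{17}$$

*Sums over levels.* Put $N_\nu=n^{1/(2\nu+1)}$ and $N_\sigma=n^{1/(2\sigma+1)}$. If $2\le q\le\infty$, $0\le x<\sigma+1/2$ and $x+1/q<\nu+1/2$, then

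$$\sum_jK_j^x\|w_j\|_q\preceq N_\nu^{x+1/q}+N_\sigma^x. \tag{18}$$

To see this, note that $\|w_j\|_\infty\le1$ and $\|w_j\|_p\le Hy_j$, where $y_j=\sqrt nK_j^{-\sigma-1/2}$. Each term with $K_j\le N_\nu$ is at most $CN_\nu^{x+1/q}$. If $q\le p$, the other terms are at most $C\sqrt nK_j^{x+1/q-\nu-1/2}$, which decreases geometrically.

If $q>p$, use $\|w_j\|_q\le C\min(y_j^{p/q},y_j)$. On $[N_\nu,N_\sigma]$, the quantity $K_j^xy_j^{p/q}$ is monotone in $K_j$, with endpoint values $N_\nu^{x+1/q}$ and $N_\sigma^x$. Beyond $N_\sigma$, the quantity $K_j^xy_j$ decreases geometrically. This proves (18).

Define $F_j=\sum_{\lambda\in\Lambda_j}w_\lambda|\psi_\lambda|$ and $F=\sum_jF_j$. Then $F\le C\sqrt n$ and $\|F_j\|_q\le CK_j^{1/2-1/q}\|w_j\|_q$. With $\varepsilon_n'=n^{-1/2}(N_\nu+N_\sigma^{1/2})$, inequality (18) gives

$$n^{-1/2}\Big(\sum_j\|F_j\|_4\Big)^2+n^{-1/2}\sum_j\sqrt{K_j}\,\|w_j\|_2\preceq\varepsilon_n'. \tag{19}$$

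This uses only $\nu>1/2$ and $\sigma>0$. For the exponent $q$ of Proposition 3, condition (11) permits $x=1-1/q$ in (18). Hence

$$n^{1/\min(2,a+1)-1}\sum_j\sqrt{K_j}\,\|F_j\|_q\preceq n^{1/\min(2,a+1)-1}\big(N_\nu+N_\sigma^{1-1/q}\big)\le C\varepsilon_n. \tag{20}$$

Also $\varepsilon_n'\le C\varepsilon_n$.

*Upper bound under (E1).* We apply (16) under $P_\theta$, and work on $\bigcap_i\Omega_i$ for $t<\tau$. By Proposition 2 and (15), the Taylor remainder

$$\beta_t(U_t,\theta)-\beta_t(U_t,\widehat\theta_t)-(M_th_t,0)$$

has $i$-th coordinate $\preceq(b_t/\eta_t)F(X_i)^2/n$ in absolute value.

Let $v_j(x)=(w_\lambda\psi_\lambda(x)\phi_\mu(x))_{\lambda\in\Lambda_j,\,\mu\in\mathcal M_j}$, and let $\bar v_j(x)$ be its entrywise absolute value. Both have norm at most $C\sqrt{K_j}F_j(x)$. Each $\phi_\mu$ meets a bounded number of the $\psi_\lambda$, so (15) gives

$$\Big(\sum_\mu\Xi_t(h_{t,j},\phi_\mu)^2\Big)^{1/2}\preceq\frac1{\sqrt n\,\eta_t}\Big|\sum_i\Gamma_t\big(z_{i,t}+h_t(X_i)\big)^2v_j(X_i)-nJ(t)\,\mathbb Ev_j(X_0)\Big|.$$

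Put $\chi_i(t)=\mathbb 1_{\Omega_i}\Gamma_t(z_{i,t})^2/b_t^2$. Then $\chi_i(t)\preceq1$, and it differs from $\Gamma_t(z_{i,t}+h_t(X_i))^2/b_t^2$ by $\preceq F(X_i)/\sqrt n$. Combining these bounds with (17), we obtain

$$\begin{aligned}\frac{\eta_t}{b_t}|\delta_t|\preceq{}&\frac1n\Big(\sum_iF(X_i)^4\Big)^{1/2}+\sum_j\Big|\frac1n\sum_i\chi_i(t)v_j(X_i)-\frac{J(t)}{b_t^2}\mathbb Ev_j(X_0)\Big|\\&+\sum_j\Big|\frac1n\sum_i\frac{F(X_i)}{\sqrt n}\bar v_j(X_i)\Big|.\end{aligned} \tag{21}$$

The pilot no longer appears on the right. To bound $\mathcal N$, take the norm of (21) in $\mathbb L^2([t_0,T],(b_t/\eta_t)^2dt)$. This measure has mass at most $C\ell$.

The first term has expectation at most $Cn^{-1/2}\|F\|_4^2\preceq\varepsilon_n'$. Centring the other two terms also costs $\preceq\varepsilon_n'$. Indeed, Proposition 2 gives $|\mathbb E\chi_i(t)-J(t)/b_t^2|\le Ce^{-c\ell^2}$. The Cauchy-Schwarz inequality gives

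$$|\mathbb Ev_j(X_0)|\le C\|w_j\|_2,\qquad|\mathbb E(F\bar v_j)(X_0)|\le C\|FF_j\|_2\le C\|F\|_4\|F_j\|_4,$$

and (19) applies.

What remains is a sum over $j$ of centred averages of the Hilbert-valued variables

$$\chi_i(\cdot)\,v_j(X_i)\qquad\text{and}\qquad n^{-1/2}F(X_i)\,\bar v_j(X_i). \tag{22}$$

Their norms are $\preceq\sqrt{K_j}F_j(X_i)$. They satisfy (2), because the pairs $(\epsilon_i,W_i)$ are i.i.d. and independent of the design. By (9) and (20), their total contribution is $\preceq\varepsilon_n$.

*Upper bound under (E2).* The drift is now affine in $\theta$, so there is no Taylor remainder. By (17), $|\delta_t|\le Cb_t\,\mathcal S(h_t)$, where

$$\mathcal S(h)=n^{-1/2}\sum_j\big|(\Xi(h_j,\phi_\mu))_{\mu\in\mathcal M_j}\big|+R(h,h)^{1/2}.$$

Thus $\mathcal N\le C\sum_{t_m<\tau}\mathcal S(\eta_{t_m}h_{t_m})$, a sum of $O(\ell)$ terms. We apply (16) under $\widetilde P_\theta$, where the pilots and $\tau$ are independent of $X$. By (15), it suffices to prove $\mathbb E\mathcal S(h)\preceq\varepsilon_n$ for deterministic $h$ with $|h_\lambda|\le w_\lambda/\sqrt n$.

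The $k$-th diagonal of $\mathsf K_{21}$ has at most $|k|$ entries. By Minkowski's inequality and (19),

$$\mathbb ER(h,h)^{1/2}\le C\sum_k|\kappa_k||k|^{1/2}\|h\|_2\preceq\varepsilon_n'.$$

For given $j$ and $k$, put $Z_i=\sqrt n\,h_j(X_i)(\phi_\mu(X_{i+k}))_{\mu\in\mathcal M_j}$. Then $|Z_i|\le C\sqrt{K_j}F_j(X_i)$, and (7) gives

$$n^{-1/2}(\Xi(h_j,\phi_\mu))_\mu=\sum_k\kappa_k\Big(\frac1n\sum_{1\le i,\,i+k\le n}(Z_i-\mathbb EZ_i)-\frac{\min(|k|,n)}n\,\mathbb EZ_0\Big).$$

Apply (9) with $|k|$ in place of $k$, and use $\min(|k|,n)/n\le\sqrt{|k|/n}$. By (20), the expected norms sum over $j$ to $\preceq\varepsilon_n\sum_k|\kappa_k|\sqrt{|k|+1}$. This proves part (i). ∎

### 6.5. Proof of Theorem 1(ii)

For a gain function bounded by a constant, the optimal Bayes gains in two experiments differ by at most $C\Delta$. We use this fact in this subsection and the next two.

*The case $\nu\le1/2$.* We adapt an idea of [7]. Take an i.i.d. uniform design and $An\le K<2^dAn$, where $A$ is a large constant. Put $f=cK^{-1}\sum_k\vartheta_k\varphi_k$, with independent uniform signs $\vartheta_k$. This lies in the ball by (6). An action is a sign vector $\widehat\vartheta$, and its gain is $\sin(K^{-1/2}\sum_k\vartheta_k\widehat\vartheta_k)$.

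In $\mathcal G_n$ the observations indexed by the $\varphi_k$ are independent. Let $\widehat\vartheta_k$ be their signs. The products $\vartheta_k\widehat\vartheta_k$ are i.i.d. with mean $\asymp\sqrt n/K$. By the central limit theorem, the expected gain is at least $cA^{-1/2}-o(1)$.

In $\mathcal E_n$, condition on the design. At most $n$ cubes are visited. Averaging over the signs of the others shows that the expected gain is $\mathbb E\sin Z$ times a factor in $[0,1]$, where $Z$ is the normalized sum over visited cubes.

If the responses were generated with $f=0$, independently of $\vartheta$, we would have $\mathbb Ee^{x\sin Z}\le\mathbb E\cosh(xZ)\le e^{x^2n/(2K)}$. By (4), the divergence of the true joint law from this one is at most $Cn/K$. The variational inequality for relative entropy now gives $\mathbb E\sin Z\le Cn/K\le C/A$. For large $A$ the two gains stay apart.

*Sticky chains.* The remaining examples use long holding times, as in [13]. Take $L\ge1$ and a law $\Pi$ on the nonnegative integers with $\Pi(0)=1-u$. Let $(\omega_i)$ be the stationary chain that is redrawn from $\Pi$ with probability $1/L$ at each step, and otherwise stays where it is. Its mixing coefficient at lag $m$ is that of the pair $(\omega_0,\omega_m)$, and so is at most

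$$ue^{-m/L}\le CuL^am^{-a}. \tag{23}$$

The same bound holds for points $X_i$ drawn independently from laws determined by the $\omega_i$. The redraw times cut $\{1,\dots,n\}$ into *segments*.

*The case $\sigma\le1/(2a)$.* Take independent two-state sticky chains $\omega^l$, $l\ge1$, with $u_l=c_02^{-ld}$ and $L_l=2^{ld/a}$, where $c_0$ is small. Let $l_i$ be the largest $l$ with $\omega_i^l=1$, or $0$ if there is none. Choose disjoint cubes $O_l$ of volumes $\mathbb P(l_i=l)\asymp u_l$, and let $O_0$ be the rest of $[0,1]^d$. Draw $X_i$ uniformly from $O_{l_i}$.

Then $g\equiv1$. Mixing coefficients are subadditive over independent processes [4, Theorem 6.2]. So $\alpha_m\le\sum_lu_le^{-m/L_l}\le Cc_0m^{-a}$, and the design lies in $\mathcal D$.

Choose $l$ with $2^{ld}\asymp n^{a/(a+1)}$. The sample misses $O_l$ with probability at least $(1-u_l)(1-u_l/L_l)^n\ge c$. By (6), the ball contains a function $h$ supported in $O_l$ with $n\|h\|_2^2\asymp1$.

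In $\mathcal E_n$, the likelihood ratio of $h$ to $0$ therefore has an atom of mass at least $c$ at $1$. In $\mathcal G_n$ it is lognormal, with log-variance bounded above and below. If $\Delta_n\to0$ along a subsequence, the laws of these ratios would have the same weak limit points [18]. This is impossible. ∎

### 6.6. Proof of Theorem 2

**Lemma 1.** *Assume (E1) and $g\equiv1$. Let $h_1,\dots,h_K$ have disjoint supports and satisfy $nI\|h_k\|_2^2=1$. Suppose that the ball contains $\sum\vartheta_kh_k$ for all $\vartheta\in\{-1,0,1\}^K$. Let $k^*$ be a random index such that $(X,k^*)$ is independent of the errors. Let $L_\pm$ be the likelihood ratios of $\pm h_{k^*}$ to $0$ in (1). Then, with the expectation taken under $f=0$,*

$$\Delta_n\ge c\,\mathbb E\Big[\big(1-e^{1/2}\sqrt{L_+L_-}\big)_+\mathbb 1_{\{|\ln(L_+/L_-)|\le2\}}\Big].$$

*Proof.* Give $\vartheta$ the uniform prior. One may abstain, with gain zero, or choose $k$ and $y\in[-1,1]$. The gain is then $2$ if $\vartheta_k=0$ and $-e^{1/2-y\vartheta_k}$ otherwise. In both experiments the posterior is a product measure.

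In $\mathcal G_n$ the posterior weights of $\vartheta_k$ are proportional to $e^{z\vartheta_k-\vartheta_k^2/2}$ for some $z$. The posterior gain is a positive multiple of $2-2\cosh(z-y)\le0$. So the optimal gain is zero.

In $\mathcal E_n$ the best action is at least as good as the following one. Choose $k=k^*$ and $y=\frac12\ln(L_+/L_-)$ when $|y|\le1$ and the posterior gain is positive, and abstain otherwise. Its expected gain is $2/3$ times the stated expectation. ∎

*The second term of $\varepsilon_n$.* By (6), we can choose $K\asymp N_\sigma$ so that $h=n^{-1/2}\varphi_1$ lies in the ball. Put $L=K^{1/a}$ if $a\ge1$ and $L=n^{1/(a+1)}$ if $a<1$. Put $u=c_0L^{-a}$, with $c_0$ small. Condition (11) gives

$$u\le c_0/K,\qquad nu\ge cL,\qquad KuL\ge c.$$

The quantity $\delta=K\sqrt{uL/n}$ tends to zero and has the order of the second term of $\varepsilon_n$.

Choose a set $O$ of volume $u$ on which $\varphi_1^2\asymp K$. Using a two-state sticky chain, draw $X_i$ uniformly from $O$ if $\omega_i=1$, and from its complement otherwise. This design has $g\equiv1$ and lies in $\mathcal D$ by (23).

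Let $N=\sum_{i\le n}\omega_i$. Its variance is $u(1-u)\sum_{i,i'}(1-1/L)^{|i-i'|}\asymp nuL$. Given the segment lengths $l_v$, its fourth central moment is at most $3u^2(\sum l_v^2)^2+u\sum l_v^4$. The length of the segment containing a given time has $k$-th moment $O(L^k)$. Hence

$$\mathbb E(N-nu)^4\le C\big((nuL)^2+nuL^3\big)\le C(nuL)^2.$$

Hölder's inequality gives $\mathbb E|N-nu|\ge c\sqrt{nuL}$.

Put $\widehat q=\sum_ih(X_i)^2$, which has mean $1$. The variable $\mathbb E(\widehat q\mid\omega)-1$ is $N-nu$ times a constant of order $K/n$. Moreover $\mathbb E\operatorname{Var}(\widehat q\mid\omega)\le CK/n\le C\delta^2$. Thus

$$\mathbb E(\widehat q-1)_+=\tfrac12\mathbb E|\widehat q-1|\ge c\delta,\qquad\mathbb E(\widehat q-1)^2\le C\delta^2.$$

Given the design, $\ln L_\pm=\pm Z-\widehat q/2$, with $Z$ centred normal of variance $\widehat q$. Lemma 1, applied to the single function $h$, yields

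$$\Delta_n\ge c\,\mathbb E\big[(\widehat q-1)_+\mathbb 1_{\{\widehat q\le2\}}\big]\ge c\delta-C\delta^2.$$

*The first term of $\varepsilon_n$.* Take an i.i.d. uniform design and $f=n^{-1/2}\sum_k\vartheta_k\varphi_k$, with i.i.d. standard normal $\vartheta_k$. By (6), for a suitable $K\asymp(n/\ell)^{1/(2\nu+1)}$, the prior mass outside the ball is $O(1/n)$.

The posterior coordinates are independent Gaussian variables. Their variances are $1/2$ in $\mathcal G_n$ and $1/(1+\widehat q_k)$ in $\mathcal E_n$, where $\widehat q_k=n^{-1}\sum_i\varphi_k(X_i)^2$.

Put $m=\lceil K/6\rceil$. One may abstain, with gain zero, or choose $m$ indices and an estimate $x_k$ for each. The gain is then

$$\mathbb 1_{\{\sum(\vartheta_k-x_k)^2\le m/2\}}-\mathbb P(\chi_m^2\le m).$$

By Anderson's inequality, the optimal expected gain in $\mathcal G_n$ is zero.

Put $\delta'=c\sqrt{K/n}$. The central limit theorem gives $\mathbb P(\widehat q_k\ge1+\delta')\ge1/3$. So, with probability at least $1/5$, this inequality holds for at least $m$ indices. In that case choose $m$ of them with their posterior means, and otherwise abstain. The expected gain is at least

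$$\tfrac15\,\mathbb P\big(m<\chi_m^2\le m(1+\delta'/2)\big)\ge c\sqrt m\,\delta'\ge cK/\sqrt n.$$

Hence $\Delta_n\ge cK/\sqrt n-C/n\ge cN_\nu/\sqrt{n\ell}$. The two bounds together prove Theorem 2. ∎

### 6.7. Proof of Theorem 3

*Sufficiency.* Follow Section 6.4 under (E1). Everything except the centred averages of the variables (22) was bounded by $\varepsilon_n'$, up to logarithms, using only $\nu>1/2$ and $\sigma>0$.

For a design in $\mathcal D_{CL}$ and $i\ne i'$,

$$\mathbb E\langle\bar v_j(X_i),\bar v_j(X_{i'})\rangle\le C_1\sum_{\lambda,\mu}w_\lambda^2\Big(\int|\psi_\lambda\phi_\mu|\Big)^2\le C\|w_j\|_2^2.$$

A sum of at most $m$ consecutive variables of either type in (22) therefore has second moment $\preceq(mK_j+m^2)\|w_j\|_2^2$. Take $m=\lceil n^{1/(a+1)}\rceil$. By (10), (18) and (19),

$$\Delta_n\preceq\varepsilon_n'+n^{-1/2}\sum_j\big(\sqrt{K_j}+\sqrt m\big)\|w_j\|_2\preceq\varepsilon_n'+\big(N_\nu\,n^{-a/(a+1)}\big)^{1/2}.$$

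Both terms decrease as powers of $n$ when $\nu>\max(1/2,1/(2a))$.

*Necessity.* For $\nu\le1/2$, the i.i.d. design of Section 6.5 bel{}ongs to $\mathcal D_{CL}$. Suppose that $\nu\le1/(2a)$. By (6), we can choose $K\asymp n^{a/(a+1)}$ so that Lemma 1 applies to $h_k=(nI)^{-1/2}\varphi_k$, $k\le K$.

Take a sticky chain with $L=n/K$, $u=c_0/K$ and $\Pi(k)=u/K$ for $1\le k\le K$. Draw $X_i$ uniformly from the $k$-th dyadic cube if $\omega_i=k\ge1$, and from $[0,1]^d$ if $\omega_i=0$. Then $g\equiv1$, and all bivariate densities are at most $1+uK=1+c_0$. Since $uL^a\le Cc_0$, the design lies in $\mathcal D_{CL}$ for small $c_0$.

By the law of large numbers there are about $K$ segments, and a fixed positive fraction of them have length in $[L,2L]$. Each has a nonzero label independently with probability $c_0/K$. So, with probability at least $c$, exactly one segment has a nonzero label, say $k^*$, and its length lies in $[L,2L]$. Off this event put $k^*=1$.

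On this event, the variable $\widehat q=n^{-1}\sum_i\varphi_{k^*}(X_i)^2$ has conditional mean in $[2-o(1),3]$ given the chain, and conditional variance $O(K/n)\to0$. Also $\|h_k\|_\infty\to0$. Taylor's formula for $V$, with $\mathbb EV'(\xi_0)=0$ and $\mathbb EV''(\xi_0)=-I$, gives

$$\ln L_\pm=\pm\sqrt{\widehat q}\,Z-\widehat q/2+o_{\mathbb P}(1),$$

where $Z$ is conditionally asymptotically standard normal by Lindeberg's theorem. The expectation in Lemma 1 is therefore bounded away from zero. ∎
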